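# Sharp Rates for Learned Operator Correction on Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares problems over a compact $d$-dimensional $C^s$ manifold, $s\ge2$, whose linear forward operator must be learned from $n$ exact evaluations made before the data arrive. The manifold is known, the operator is stably injective on it, and the noise level is small. We determine, up to constants and uniformly in the ambient dimension, the minimax error with which the minimiser for the exact operator can be reproduced. At a fixed positive noise level, training on the manifold gives the rate $n^{-(s-1)/d}$. The single exact backprojection used by Hauptmann, Korolev and Thorpe improves this to $n^{-(2s-1)/d}$, which no network or adaptive choice of training images can beat. Training off the manifold gains exactly a factor $n^{-1/2}$ if the adjoint is available. Without the adjoint the full gain survives only for $d\le6s-2$, and in higher dimensions the rate is $n^{-(4s-2)/d}$. All rates are attained by a projected gradient flow with an affine learned gradient.

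**Keywords:** inverse problems, operator correction, optimisation on manifolds, minimax lower bounds

**MSC:** 65J22, 65K10, 65Y20, 68Q17

## 1 Introduction

Many inverse problems are solved by minimising
$$\mathcal E(x)=\tfrac12|Ax-y|^2$$
over a manifold $\mathcal M$ of plausible images. If the forward operator $A$ is expensive, one may evaluate it only during training and use a learned substitute once the data $y$ arrive.

Hauptmann, Korolev and Thorpe [1] train such a substitute on images from $\mathcal M$ and keep gradient descent near $\mathcal M$, where the substitute can be trusted. Their convergence theorems take the gradient of the energy as given. The claim that the learned gradient performs comparably to the exact one rests on experiments. Our aim is to find how close the two minimisers can be brought with $n$ exact evaluations.

**Learned operator correction.** Section 4.1 of [1] compares three designs. The first corrects a cheap approximation $\tilde A$ using pairs $(x_i,Ax_i)$. The second, due to Lunz et al. [2], also corrects the adjoint. The third, proposed in [1], learns the normal operator $N=A^*A$ and computes one exact backprojection $A^*y$.

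The closest theory we know is that of Aspri, Korolev and Scherzer [3]. They give conditions for the convergence of projections onto spans of training data, and observe that dual least squares needs a different kind of training data. We are not aware of earlier minimax rates for any of the three designs.

**Learning operators from evaluations.** Chen and Sanz-Alonso [4] obtain minimax rates, up to logarithms, for learning a whole operator between Sobolev spaces from noisy samples. The cost of having no adjoint is studied for operator recovery in [5] and for several matrix problems in [6]. In our problem the operator has no smoothing property and need not be recovered. The rates come from the geometry of $\mathcal M$.

**Sketching and query bounds.** Several of our tools are borrowed.

- Errors that are products of two projection errors are familiar from adjoint error correction [7].
- Treating one subspace exactly and sketching the rest is the idea of Hutch++ [8]. We combine it with multilevel Monte Carlo [9].
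- Interpolation from random points without a logarithmic loss follows [10].
- Exact recovery on a manifold from finitely many linear measurements is known from [11].
- Gaussian conditioning, planted spikes and hidden rotations are established devices in matrix-vector lower bounds [12, 13, 14].

**Main contributions.** Theorem 2.2 gives matching upper and lower bounds for the three designs, trained on or off the manifold, at every sufficiently small noise level. It assumes that $\mathcal M$ is known and that $A$ is stably injective on $\mathcal M$. For $C^2$ manifolds, the smoothness assumed in [1], and a fixed positive noise level, the rates are as follows.

| Access to the exact model | Training on $\mathcal M$ | Unrestricted training |
|---|---|---|
| Forward | $n^{-1/d}$ | $n^{-1/2-1/d}+n^{-6/d}$ |
| Forward and adjoint | $n^{-1/d}$ | $n^{-1/2-1/d}$ |
| Forward, adjoint and $A^*y$ | $n^{-3/d}$ | $n^{-1/2-3/d}$ |

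The scheme of [1] belongs to the bottom left cell. Its backprojection triples the attainable exponent, and for $d\ge2$ no other single evaluation does better. The remaining obstacle is training on the manifold. Gaussian probes keep the exponent above $1/2$ in every intrinsic dimension, but only if the adjoint is available.

The worst cases are taken over all ambient dimensions, and the hard manifolds depend on $n$. We count exact evaluations and no other cost.

**Organisation of the paper.** Section 2 states the problem and the theorem. Section 3 constructs the corrected gradient flows, and Section 4 proves that they are optimal. We close with a summary.

## 2 Optimal Rates for Operator Correction

### 2.1 Problem setup

Fix integers $d\ge1$ and $s\ge2$, and constants $\Lambda\ge2$ and $\eta\in(0,\frac12]$. Fix also a compact connected smooth $d$-dimensional submanifold $\Omega\subset\mathbb R^m$, without boundary, that contains $[0,1]^d\times\{0\}$. Every closed connected smooth manifold has such an embedding. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on these choices.

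Let $X,Y$ be Euclidean spaces of any finite dimension, and let $A,\tilde A:X\to Y$ be linear. We call $(\varphi,A,\tilde A,y)$ *admissible at noise level $\delta$* if the following hold.

- **(A1)** $\varphi\in C^s(\mathbb R^m;X)$, its partial derivatives of orders $1,\dots,s$ have norm at most $\Lambda$, and $|\varphi(u)-\varphi(u')|\ge|u-u'|/\Lambda$ on $\Omega$. We put $\mathcal M=\varphi(\Omega)$.
- **(A2)** $\|A\|\le\Lambda$, $\|A-\tilde A\|\le\eta$, and $|A(x-x')|\ge|x-x'|/\Lambda$ for $x,x'\in\mathcal M$.
- **(A3)** $\operatorname{dist}(y,A\mathcal M)\le\delta$.

The operator may have a large kernel. Let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$. By (A1) and Taylor's theorem,
$$|(I-\Pi_x)(x-x')|\le C|x-x'|^2,\qquad \|\Pi_x-\Pi_{x'}\|\le C|x-x'|.\tag{2.1}$$
Moreover, $x$ and $x'$ are joined by a path in $\mathcal M$ of length at most $C|x-x'|$.

**Proposition 2.1.** *There are $\delta_0,r_0,c_0\in(0,1]$ with the following property. Assume (A1) and (A2), and let $x_\star$ be a critical point of $\mathcal E$ on $\mathcal M$ with $|Ax_\star-y|\le\delta_0$. Then $\mathcal E(x)-\mathcal E(x_\star)\asymp|x-x_\star|^2$ on $\mathcal M$, so $x_\star$ is the unique minimiser. Also,*
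$$\langle x-x_\star,\Pi_x\nabla\mathcal E(x)\rangle\ge c_0|x-x_\star|^2\qquad\text{for }x\in\mathcal M,\ |x-x_\star|\le r_0.$$

*Proof.* Put $z=x-x_\star$ and $r=Ax_\star-y$. Since $\Pi_{x_\star}A^*r=0$,
$$\mathcal E(x)-\mathcal E(x_\star)=\tfrac12|Az|^2+\langle(I-\Pi_{x_\star})z,A^*r\rangle,$$
$$\langle z,\Pi_x\nabla\mathcal E(x)\rangle=|Az|^2-\langle(I-\Pi_x)z,Nz\rangle+\langle(\Pi_x-\Pi_{x_\star})z,A^*r\rangle.$$
By (A2), $|Az|\asymp|z|$. By (2.1), the other terms are $O(\delta_0|z|^2)$ or $O(|z|^3)$. The $O(|z|^3)$ term occurs only in the second identity. ∎

From now on $\delta\le\delta_0$, $x_\star$ is the minimiser, and $r=Ax_\star-y$. We measure errors from $x_\star$, which separates the cost of correcting the operator from the effect of the noise itself.

A *method* is given $\varphi$, $\tilde A$ and $\delta$. Without seeing $y$, it makes at most $n$ exact evaluations, which may be adaptive and randomised. It then receives $y$ and returns $\hat x\in X$. We consider three designs.

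- **I.** Only $A$ is evaluated.
- **II.** Both $A$ and $A^*$ may be evaluated.
- **III.** As in II, and $A^*y$ is supplied with $y$.

Training is *on the manifold* if $A$ is applied only to points of $\mathcal M$, and $A^*$ only to the results. It is *unrestricted* if any vectors may be used.

The *minimax error* is the infimum of those $\varepsilon$ for which some method achieves $\mathbb P(|\hat x-x_\star|\le\varepsilon)\ge9/10$ on every admissible problem.

### 2.2 The main theorem

Put
$$a_L=L^{-(s-1)/d},\qquad b_L=L^{-s/d},$$
$$\Psi_n(L,\delta)=a_L\min\Big\{\delta,\frac{b_L\sqrt L}{n}\Big\},\qquad \Psi_n(\delta)=\max_{n\le L\le n^2}\Psi_n(L,\delta).$$

**Theorem 2.2.** *There are $\delta_0>0$ and $n_0$ such that, for all $n\ge n_0$ and $0\le\delta\le\delta_0$, the minimax error is within a constant factor of the following.*

| Design | On the manifold | Unrestricted |
|---|---|---|
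| I | $b_n+\delta a_n$ | $n^{-1/2}(b_n+\delta a_n)+\Psi_n(\delta)$ |
| II | $\delta a_n$ | $n^{-1/2}\delta a_n$ |
| III | $\min\{\delta,b_n\}a_n$ | $n^{-1/2}\min\{\delta,b_n\}a_n$ |

*If $d\ge2$, the lower bounds for III remain valid when $A^*y$ is replaced by any one evaluation of $A$ or $A^*$ chosen after $y$ is seen.*

The upper bounds are Propositions 3.4 and 3.5. The lower bounds are Propositions 4.1, 4.2 and 4.4, together with the fact that a method of design I is also one of design II.

**Corollary 2.3.** *Fix $\delta\in(0,\delta_0]$. As $n\to\infty$, the minimax error of design I with unrestricted training has order*
$$n^{-1/2-(s-1)/d}\quad\text{if }d\le6s-2,\qquad\qquad n^{-(4s-2)/d}\quad\text{if }d\ge6s-2.$$
*Thus, with unrestricted training, access to the adjoint improves the exponent exactly when $d>6s-2$.*

*Proof.* For large $n$ we have $\Psi_n(L,\delta)=L^{1/2-(2s-1)/d}/n$ throughout $[n,n^2]$, so the maximum is attained at an endpoint. The value at $L=n$ is below $n^{-1/2}a_n$. The value at $L=n^2$ is $n^{-(4s-2)/d}$. Comparing exponents gives the claim. ∎

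## 3 Gradient Descent with Learned Operators

We first analyse the flow for a general inexact gradient, then construct gradients with and without the adjoint. We write $\|\cdot\|_p$ for the $L^p$ norm of a random quantity.

We use two standard results.

- For a polynomial of bounded degree in independent Gaussians, $\|\cdot\|_p\le C_p\|\cdot\|_2$ [15, Chapter 5].
- Suppose a continuous process on a fixed compact $k$-manifold, with values in a normed space, satisfies $\|Z(u)-Z(u')\|_p\le\kappa|u-u'|$. If $0<\alpha<1-k/p$, its $\alpha$-Hölder seminorm has expectation at most $C_{p,\alpha}\kappa$. The constant does not depend on the normed space. This is the Kolmogorov–Chentsov theorem [16, Theorem I.2.1], applied in charts.

### 3.1 Gradient flow with an inexact gradient

Let $x_i=\varphi(u_i)$, where the $u_i$ are independent and uniform on $\Omega$. Let $Q^L$ be the orthogonal projection onto $\operatorname{span}\{x_1,\dots,x_L\}^\perp$.

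**Lemma 3.1.** *For each $x\in\mathcal M$ and $p<\infty$, we have $\|Q^Lx\|_p\le C_pb_L$ and $\|Q^L\Pi_x\|_p\le C_pa_L$.*

*Proof.* Parametrise $\mathcal M$ near $x=f(0)$ by $f=\varphi\circ\chi$, where $\chi$ is a chart of $\Omega$ on a ball of fixed radius $\rho_0$ with uniform bounds.

Fix nodes in the open unit ball that are unisolvent for polynomials of degree less than $s$. Surround them by balls so small that any choice of one point from each is unisolvent, with uniformly bounded Lagrange polynomials. Scale these balls by $\rho\le\rho_0$. With probability at least $1-Ce^{-cL\rho^d}$, each contains a sample.

On that event, interpolate $f$ at these samples. The interpolant takes values in $\operatorname{span}\{x_1,\dots,x_L\}$. By Taylor's theorem it approximates $f(0)$ within $C\rho^s$ and $Df(0)$ within $C\rho^{s-1}$. Hence $|Q^Lx|\le C\rho^s$ and $\|Q^L\Pi_x\|\le C\rho^{s-1}$.

We always have $|Q^Lx|\le\operatorname{diam}\mathcal M$ and $\|Q^L\Pi_x\|\le1$. Integrating the tail bounds proves the lemma. ∎

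A *sketch of size $k$* is a matrix $S=k^{-1}\sum_{i\le k}g_ig_i^*$, where the $g_i$ are independent standard Gaussian vectors in $X$.

**Lemma 3.2.** *Let $S,S'$ be independent sketches of size $k$, and let $Z$ be a fixed matrix. Then*
$$\|\langle v,(S-I)v'\rangle\|_p\le C_pk^{-1/2}|v||v'|,$$
$$\|\langle v,(SZS'-Z)v'\rangle\|_p\le C_p\big(k^{-1/2}\|Z\|+k^{-1}\|Z\|_{\rm F}\big)|v||v'|.$$

*Proof.* It suffices to take $p=2$. The centred vector $(S-I)v$ has covariance $k^{-1}(|v|^2I+vv^*)\preceq2k^{-1}|v|^2I$, which gives the first bound. For the second, write
$$SZS'-Z=(S-I)Z+Z(S'-I)+(S-I)Z(S'-I).$$
The first two terms are covered by the first bound. By independence, the third contributes a second moment of at most $4k^{-2}\|Z\|_{\rm F}^2|v|^2|v'|^2$. ∎

Set $L_0=\lfloor n/8\rfloor$, $Q=Q^{L_0}$ and $P=I-Q$. Given a learned gradient $G$, we run the flow
$$\dot\xi=-\Pi_\xi G(\xi)\tag{3.1}$$
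on $\mathcal M$. It starts at the image among $x_1,\dots,x_{L_0}$ with least energy, which can be found from $y$ and the $Ax_i$.

**Proposition 3.3.** *Let $G(x)=\nabla\mathcal E(x)+w+B(x-x_\star)$, with $w$ and $B$ random, and let $0\le\varepsilon\lesssim a_n$. Assume the following for all $p<\infty$ and $v,v'\in X$.*

- *(a) $\mathbb E|\Pi_{x_\star}w|\lesssim\varepsilon$.*
- *(b) $w=w_0+w_1$, where $|w_0|\le\Lambda\delta$ and $\|\langle v,w_1\rangle\|_p\le C_p\kappa|v|$, and $\kappa^q\lesssim\varepsilon$ for a fixed $q>1$.*
- *(c) Conditionally on the samples $x_i$, $\|\langle v,Bv'\rangle\|_p\le C_p(\log n)^3(|Qv||v'|+|v||Qv'|)$.*

*If $\delta_0$ is small and $n$ is large, then with probability at least $9/10$,*
$$|\xi(t)-x_\star|\le C(e^{-ct}+\varepsilon)\qquad\text{for all }t\ge0.$$

*Proof.* We first show that $\beta=\sup_{x,x'\in\mathcal M}\|\Pi_xB\Pi_{x'}\|$ tends to zero in mean, uniformly over admissible problems. By (c) and Lemma 3.1,
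$$\|\Pi_xB\Pi_{x'}\|_p\le C_pa_n(\log n)^3.$$
A difference of two tangent projections has rank at most $2d$ and satisfies (2.1). So the increments of this process have $L^p$ norm at most $C_p(\log n)^3$ times the distance. Its $\frac12$-Hölder seminorm therefore has mean $O((\log n)^3)$. Using a $1/n$-net of $\mathcal M\times\mathcal M$, we get
$$\mathbb E\beta\le C_p(\log n)^3\big(n^{2d/p}a_n+n^{-1/2}\big),$$
which tends to zero for a large fixed $p$.

Write $z=x-x_\star$ as the integral of the velocity along a path in $\mathcal M$ of length at most $C|z|$. This gives $|\Pi_xBz|\le C\beta|z|$.

Next let $\alpha=1-1/q$, and let $\omega$ be the $\alpha$-Hölder seminorm of $x\mapsto\Pi_xw_1$. The same increment argument and (b) give $\mathbb E\omega\lesssim\kappa$. By (2.1) and Young's inequality,
$$|\Pi_xw|\le|\Pi_{x_\star}w|+C\delta|z|+\omega|z|^\alpha\le|\Pi_{x_\star}w|+C\omega^q+(C\delta_0+c_0/8)|z|.$$
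By Markov's inequality, $|\Pi_{x_\star}w|+\omega^q\le C\varepsilon$ with probability at least $0.95$.

Combining these bounds with Proposition 2.1, for small $\delta_0$ and large $n$ we have, with probability at least $0.94$,
$$\langle z,\Pi_xG(x)\rangle\ge\tfrac{c_0}2|z|^2-C\varepsilon|z|\qquad\text{whenever }|z|\le r_0.$$

With probability tending to one, some training image lies within any fixed distance of $x_\star$. The two-sided bound on $\mathcal E$ in Proposition 2.1 then gives $|\xi(0)-x_\star|<r_0$. Since $\varepsilon\to0$, the ball of radius $r_0$ is invariant under the flow. Grönwall's inequality completes the proof. ∎

The method returns $\xi(t)$ for $t$ a large multiple of $\log(1/\varepsilon)$. If $\varepsilon=0$, it returns the limit of the flow.

### 3.2 Training with the adjoint

For training on the manifold, put $S=0$ and $\nu=1$. For unrestricted training, let $S$ be an independent sketch of size $L_0$ and put $\nu=n^{-1/2}$. In both cases
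$$\|\langle v,(S-I)v'\rangle\|_p\le C_p\nu|v||v'|.\tag{3.2}$$

Let $R=P+SQ$. Evaluating $A$ at $x_1,\dots,x_{L_0}$ and at the vectors of the sketch determines $AP$, $AS$ and $AR$. Applying $A^*$ to the results determines $NP$ and $NR$. This takes at most $4L_0\le n$ evaluations. Define
$$G_{\rm II}(x)=(NR)^*x-(AR)^*y,\qquad G_{\rm III}(x)=NPx+(NR)^*Qx-A^*y.$$

**Proposition 3.4.** *The flow (3.1) has error $O(\nu\delta a_n)$ with $G_{\rm II}$, and error $O(\nu a_nb_n)$ with $G_{\rm III}$.*

*Proof.* Since $R^*-I=Q(S-I)$,
$$G_{\rm II}(x)-\nabla\mathcal E(x)=Q(S-I)\nabla\mathcal E(x),\qquad G_{\rm III}(x)-\nabla\mathcal E(x)=Q(S-I)NQx.$$
Condition (c) follows from (3.2) in both cases.

For $G_{\rm II}$ we have $w=Q(S-I)A^*r$. Conditionally on the samples, $\|\langle v,w\rangle\|_p\le C_p\nu\delta|Qv|$. Apply this to an orthonormal basis of $T_{x_\star}\mathcal M$ and use Lemma 3.1 to obtain (a) with $\varepsilon=\nu\delta a_n$. For (b), take $w_0=w$ if $S=0$. Otherwise take $w_1=w$, $\kappa=\delta n^{-1/2}$ and $q=2s$.

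For $G_{\rm III}$ the conditional bound is $C_p\nu|Qv||Qx_\star|$. Lemma 3.1 and the Cauchy–Schwarz inequality give (a) with $\varepsilon=\nu a_nb_n$. Condition (b) holds with $w_1=w$, $\kappa=\nu b_n$ and $q=2$. ∎

In design III we use $G_{\rm II}$ if $\delta\le b_n$, and $G_{\rm III}$ otherwise.

### 3.3 Training without the adjoint

Forward evaluations give inner products $\langle Ag,Ag'\rangle$, but not the vectors $Ng$. The difficult part of $N$ is now $QNQ$, which we estimate scale by scale.

Put $L_k=2^kL_0$ and $Q_k=Q^{L_k}$. The additional samples cost no evaluations. For training on the manifold, put $K=0$. For unrestricted training, let $K$ be the least $k\ge0$ such that
$$\delta\le b_{L_k}\sqrt{L_k}/n\qquad\text{or}\qquad L_{k+1}>n^2.\tag{3.3}$$
Then $K\lesssim\log n$ and $L_K\le n^2$. We have
$$QNQ=\sum_{k<K}Z_k+Q_KNQ_K,\qquad Z_k=Q_kNQ_k-Q_{k+1}NQ_{k+1}.$$
Since $Q_k-Q_{k+1}$ has rank at most $L_k$, we have $\|Z_k\|\lesssim1$ and $\|Z_k\|_{\rm F}\lesssim\sqrt{L_k}$.

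Take independent sketches $S_k,S_k'$ of size $n_k=\lfloor n/(16(K-k)^2)\rfloor$, and set
$$\hat Z_k=Q_kS_kZ_kS_k'Q_k.$$
This matrix can be computed from $4n_k$ forward evaluations, because
$$\langle g,Z_kg'\rangle=\langle AQ_kg,AQ_kg'\rangle-\langle AQ_{k+1}g,AQ_{k+1}g'\rangle.$$
Including those needed for $AP$ and $AS$, we use $2L_0+4\sum_kn_k\le n$ evaluations. Define
$$G_{\rm I}(x)=(AP)^*(ARx-y)+Q(AS)^*(APx-y)+\sum_{k<K}\hat Z_kx.$$
If training is unrestricted and the first inequality in (3.3) holds at $K$, we use the *truncated* gradient $(I-Q_K)G_{\rm I}$ instead.

**Proposition 3.5.** *The resulting flow has error $O(b_n+\delta a_n)$ for training on the manifold. For unrestricted training its error is $O\big(n^{-1/2}(b_n+\delta a_n)+\Psi_n(\delta)\big)$.*

*Proof.* Subtracting
$$\nabla\mathcal E(x)=PA^*(Ax-y)+QA^*(APx-y)+QNQx$$
from $G_{\rm I}(x)$ leaves $\Delta(x)-Q_KNQ_Kx$, where
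$$\Delta(x)=PN(S-I)Qx+Q(S-I)A^*(APx-y)+\sum_{k<K}(\hat Z_k-Z_k)x.$$
For the truncated gradient the error is $(I-Q_K)\Delta(x)-Q_K\nabla\mathcal E(x)$. The projections are nested, so replacing $v$ by $(I-Q_K)v$ increases none of the norms $|Q_kv|$.

Conditionally on the samples, Lemma 3.2 gives
$$\|\langle v,(\hat Z_k-Z_k)v'\rangle\|_p\le C_p\lambda_k|Q_kv||Q_kv'|,\qquad\lambda_k=\frac{K-k}{\sqrt n}+\frac{(K-k)^2\sqrt{L_k}}{n}.$$
Since $\sum_k\lambda_k\lesssim(\log n)^3$, condition (c) holds in all cases.

*Training on the manifold.* Here $w=-QA^*r-PNQx_\star$. Lemma 3.1 gives (a) with $\varepsilon=\delta a_n+b_n$. Condition (b) holds with $w_0=-QA^*r$ and $\kappa=b_n$.

*Unrestricted training.* Conditionally on the samples,
$$\|\langle v,\Delta(x_\star)\rangle\|_p\le C_p\Big(\nu|v||Qx_\star|+\nu\delta|Qv|+\sum_{k<K}\lambda_k|Q_kv||Q_kx_\star|\Big).\tag{3.4}$$
By Lemma 3.1, its contribution to (a) is at most a constant times
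$$\nu(b_n+\delta a_n)+\sum_{k<K}\lambda_ka_{L_k}b_{L_k}.$$

The first part of $\lambda_k$ contributes $O(K\nu a_nb_n)=O(\nu b_n)$ to this sum. The second part contributes
$$\sum_{k<K}(K-k)^2L_k^{1/2-(2s-1)/d}/n.$$
If $d\le4s-2$, this is $O(K^3\nu a_nb_n)=O(\nu b_n)$. If $d>4s-2$, it is bounded by a constant times its last term. That term equals $\Psi_n(L_{K-1},\delta)$, because (3.3) fails at $K-1$. Changing $L$ by a bounded factor changes $\Psi_n(L,\delta)$ by a bounded factor, so the term is $O(\Psi_n(\delta))$.

The remaining term of $w$ depends on the case.

- With truncation it is $-Q_KA^*r$. It contributes $O(\delta a_{L_K})$, and $\delta a_{L_K}=\Psi_n(L_K,\delta)$.
- Without truncation it is $-Q_KNQ_Kx_\star$. Now $L_K\asymp n^2$ and $\delta>b_{L_K}\sqrt{L_K}/n$, so it contributes $O(a_{L_K}b_{L_K})=O(\Psi_n(L_K,\delta))$.

This proves (a). For (b), take $w_0=-Q_KA^*r$ with truncation and $w_0=0$ without. By (3.4) we may take $\kappa=n^{-1/2}+b_n(\log n)^3$. Since $\varepsilon\ge n^{-1/2}b_n$, a large fixed $q$ gives $\kappa^q\lesssim\varepsilon$. ∎

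**Remark 3.6.** Training uses $\mathcal M$ only through samples, whereas the flow (3.1) uses $\mathcal M$ itself. One can discretise the flow by the point-cloud scheme of [1, Section 2.3] without further exact evaluations. We do not estimate how large that cloud must be. The lower bounds below also apply to methods that see only a point cloud, since such methods have less information.

## 4 Lower Bounds

In this section $p$ and $q$ denote vectors, and $P_V$ is the orthogonal projection onto a subspace $V$. As before, $\nu=1$ for training on the manifold and $\nu=n^{-1/2}$ for unrestricted training.

### 4.1 Test manifolds

Divide $[0,1]^d\times\{0\}\subset\Omega$ into $L$ cubes of side $\ell=L^{-1/d}$, with centres $u_j$. Let $\psi$ be a smooth function on $\mathbb R^m$ that equals one on $B(0,\frac14)$ and is supported inside $B(0,\frac12)$. Put $\psi_j(u)=\psi((u-u_j)/\ell)$.

Take $X=\mathbb R^m\oplus\mathbb R^L\oplus\mathbb R^{Ld}$. Let $e_j$ be the standard basis of $\mathbb R^L$, and let $F_j:\mathbb R^d\to\mathbb R^{Ld}$ be the inclusion of the $j$th block. Let $\pi:\mathbb R^m\to\mathbb R^d$ select the first $d$ coordinates, and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. With $a=ca_L$ and $b=cb_L$, define
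$$\varphi(u)=\Big(u,\ b\sum_j\psi_j(u)e_j,\ a\sum_j\psi_j(u)F_j\pi(u-u_j)\Big).\tag{4.1}$$
The supports of the $\psi_j$ are disjoint, so (A1) holds for a small $c<\frac14$. The manifold is affine near $\bar x_j=(u_j,be_j,0)$:
$$\varphi(u_j+v)=\bar x_j+T_jv,\qquad T_jv=(v,0,aF_jv),\qquad v\in\mathbb R^d,\ |v|<\ell/4.$$
By Proposition 2.1, a minimiser on this piece with residual at most $\delta_0$ is the global minimiser.

We use two facts about Gaussians. First, a standard Gaussian $k\times l$ matrix has norm at most $\sqrt k+\sqrt l+t$ with probability at least $1-e^{-t^2/2}$.

Second, suppose a standard Gaussian vector is observed through adaptively chosen inner products with vectors spanning $\mathcal L$. Given the observations, its component in $\mathcal L^\perp$ is still standard Gaussian. This follows by orthonormalising the vectors and using induction.

In particular, suppose a standard Gaussian matrix $\Gamma$ is observed through $\Gamma p$ for $p\in\mathcal P$ and through $\Gamma^*q$ for $q\in\mathcal Q$. Then $\langle f,\Gamma e\rangle$ is conditionally Gaussian with variance
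$$|(I-P_{\mathcal Q})f|^2\,|(I-P_{\mathcal P})e|^2.\tag{4.2}$$

### 4.2 Methods that use the adjoint

**Proposition 4.1.** *The minimax error is at least $c\nu\delta a_n$ in design II, and at least $c\nu\min\{\delta,b_n\}a_n$ in design III. If $d\ge2$, the second bound holds with any one evaluation in place of $A^*y$.*

*Proof.* We may assume $\delta>0$. Use (4.1) with $100n\le L\lesssim n$, and let $J$ be uniform on $\{1,\dots,L\}$.

For unrestricted training, let $\Gamma_1,\Gamma_2$ be independent standard Gaussian $Ld\times L$ matrices, and put $\gamma=c\eta/\sqrt L$. For training on the manifold, let $\Gamma_k=F_J\theta_ke_J^*$ with independent standard Gaussian $\theta_1,\theta_2\in\mathbb R^d$, and put $\gamma=c\eta$.

In both cases write $\theta_k=F_J^*\Gamma_ke_J$. We have $\gamma\asymp\nu$, and for small $c$ the event $\max_k\gamma\|\Gamma_k\|\le\eta$ has probability at least $0.99$.

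For the three assertions choose, respectively,
$$(\delta_1,\delta_2)=(0,\delta),\qquad(\min\{\delta,b\},0),\qquad\tfrac12\min\{\delta,b\}\,(1,1).$$
Set $\tilde A=I$ and
$$A(u,p,q)=\Big(u,\ p+\gamma\Gamma_2^*q,\ q+\frac{\delta_1}{b}\gamma\Gamma_1p\Big),\qquad y=(u_J,(b+\delta_2)e_J,0).$$

*The minimiser.* On the event above, $\|A-I\|\le\eta$. The residual $A\bar x_J-y=(0,-\delta_2e_J,\delta_1\gamma\Gamma_1e_J)$ has norm at most $\delta$, so the problem is admissible. Least squares on the affine piece gives $x_\star=\varphi(u_J+v_\star)$, where
$$v_\star=-a\gamma H^{-1}(\delta_1\theta_1-\delta_2\theta_2),\qquad H=T_J^*NT_J.\tag{4.3}$$
Here $I\preceq H\preceq(1+2a^2)I$, so $|v_\star|\le a\delta<\ell/4$ as required.

*What training reveals.* We claim that, with probability at least $0.96$, the following holds given $J$ and the training observations. The vectors $\theta_1,\theta_2$ are independent and Gaussian, with covariances at least $I/4$.

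Consider training on the manifold. If $z=\varphi(u)$ with $u\notin\operatorname{supp}\psi_J$, then $Az=A^*z=z$. When run with $A=I$, the method visits at most $n$ of the supports. These are independent of $J,\theta_1,\theta_2$. With probability at least $1-n/L$ they exclude the $J$th, and then the true run is identical and reveals nothing about $\theta_1,\theta_2$.

For unrestricted training, reveal $\Gamma_kp$ and $\Gamma_k^*q$ for $k=1,2$ whenever $(u,p,q)$ is queried. The spans $\mathcal P,\mathcal Q$ of these $p$ and $q$ have dimension at most $n$ and are independent of $J$. Hence, with probability at least $1-4n/L$, both $|P_{\mathcal P}e_J|^2$ and $\|P_{\mathcal Q}F_J\|^2$ are at most $\frac12$. The claim follows from (4.2).

*What the last evaluation reveals.* The vector $y$ reveals only $J$, which settles the information available in design II. The backprojection
$$A^*y=y+(0,0,(b+\delta_2)\gamma\Gamma_2e_J)$$
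reveals nothing about $\Gamma_1$.

A general forward evaluation is determined by $\Gamma_1p$ and $\Gamma_2^*q$. A general adjoint evaluation is determined by $\Gamma_1^*q$ and $\Gamma_2p$. In either case one of the two matrices, say $\Gamma_k$, is observed only through $\Gamma_k^*q$.

If $d\ge2$, choose a unit vector $\tau\in\mathbb R^d$ with $F_J\tau\perp(I-P_{\mathcal Q})q$, taking $\mathcal Q=\{0\}$ for training on the manifold. The conditional variance of $\langle\tau,\theta_k\rangle$ is then unchanged by this evaluation. The two matrices remain conditionally independent.

*Conclusion.* Put $\bar\delta=\max\{\delta_1,\delta_2\}$ and $\theta=(\delta_1\theta_1-\delta_2\theta_2)/\bar\delta$. In all three cases, with probability at least $0.96$, some component $\langle\tau,\theta\rangle$ is conditionally Gaussian with variance at least $\frac14$. So no estimator is within $\frac18$ of $\theta$ with probability above $0.04+0.2$.

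Suppose a method had error $a\gamma\bar\delta/16$. By (4.3), its first $d$ coordinates would give an estimate of $\theta$ within $\frac1{16}+2a^2|\theta|$. For large $n$ this would be within $\frac18$ with probability at least $0.88$, a contradiction. ∎

For training on the manifold, the model error $A-\tilde A$ in this proof has rank at most two. Knowing that the model error has low rank therefore does not improve these rates.

### 4.3 Methods that do not use the adjoint

**Proposition 4.2.** *In design I the minimax error is at least $c\nu b_n$, even when $\delta=0$.*

*Proof.* Delete the third block from (4.1), and take $L,J,\gamma$ as in the preceding proof. Let $\Gamma$ be a standard Gaussian $d\times L$ matrix for unrestricted training. For training on the manifold, let $\Gamma=\theta e_J^*$ with $\theta$ standard Gaussian. Set
$$A(u,p)=(u+\gamma\Gamma p,\ p),\qquad\tilde A=I,\qquad y=(u_J,be_J).$$
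With probability at least $0.99$ we have $\gamma\|\Gamma\|\le\eta$. Then $y=A\varphi(u_J-b\gamma\Gamma e_J)$, so the data are exact and the first block of $x_\star$ is $u_J-b\gamma\Gamma e_J$.

A forward evaluation reveals only $\Gamma p$. As before, with probability at least $0.96$ the vector $\Gamma e_J$ is conditionally Gaussian with covariance at least $I/2$. Hence no method has error $b\gamma/8$. ∎

It remains to obtain the term $\Psi_n(\delta)$. A random rotation of the measurements will leave the method with only the $O(n^2)$ inner products of its outputs. These cannot resolve a single entry of $N$ to an accuracy much finer than $\sqrt L/n$.

**Lemma 4.3.** *A randomised procedure observes a bounded number of adaptively chosen inner products with $\Gamma+\mu e$, where $\Gamma$ is a standard Gaussian vector, $|e|=1$ and $\mu\ge0$. Let $\mathcal L$ be the span of the chosen vectors, and let $\mathbb P_\mu$ be the law of the procedure's record. If $\mathbb P_0(|P_{\mathcal L}e|>\sigma)\le\beta$, then*
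$$\operatorname{TV}(\mathbb P_0,\mathbb P_\mu)\le\beta+\mu\sigma/2.$$

*Proof.* Orthonormalise the chosen vectors to $\zeta_1,\zeta_2,\dots$. Stop the procedure just before $\sum_i\langle\zeta_i,e\rangle^2$ would exceed $\sigma^2$.

Given the past, the $i$th observation is $\mathcal N(\mu\langle\zeta_i,e\rangle,1)$. By the chain rule, the two stopped laws have Kullback–Leibler divergence at most $\mu^2\sigma^2/2$. By Pinsker's inequality, their total variation distance is at most $\mu\sigma/2$.

For any event $E$ it follows that
$$\mathbb P_0(E)\le\beta+\mathbb P_0(E,\text{ not stopped})\le\beta+\mu\sigma/2+\mathbb P_\mu(E).\qquad∎$$

**Proposition 4.4.** *In design I with unrestricted training, the minimax error is at least $c\Psi_n(\delta)$.*

*Proof.* We may assume $\delta>0$. Let $L_*\in[n,n^2]$ attain the maximum defining $\Psi_n(\delta)$, and use (4.1) with $12000L_*\le L\lesssim L_*$. Put
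$$\rho=\frac{100n}L,\qquad\mu_1=\frac1{10\rho}\ge12,\qquad\gamma=c_1\min\Big\{\frac1{\sqrt L},\frac{\delta n}{bL}\Big\},$$
where $c_1$ is a small constant.

*The two hypotheses.* For an index $J$ to be chosen later, let $f=f_J$ be the first column of $F_J$. Let $\Gamma$ be a standard Gaussian $Ld\times L$ matrix, and set
$$W=\gamma(\Gamma+\mu fe_J^*),\qquad\mu\in\{0,\mu_1\},\qquad\vartheta=\langle f,We_J\rangle.$$
Since $L\lesssim n^2$, for small $c_1$ the following event has probability at least $0.98$ under either hypothesis:
$$\|W\|\le\tfrac12,\qquad|\vartheta-\gamma\mu|\le\gamma\mu_1/4,\qquad b|\vartheta|\le\delta/2.\tag{4.4}$$

Define
$$N_0(u,p,q)=(u,\ p+W^*q,\ q+Wp),\qquad h=N_0\bar x_J-b\vartheta f,$$
regarding $f$ as a vector in the third block of $X$. On the event (4.4) we have $\frac12I\preceq N_0\preceq\frac32I$. We may therefore define $A_0:X\to X\oplus\mathbb R$ and $y_0\in X\oplus\mathbb R$ by
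$$A_0z=(N_0^{1/2}z,0),\qquad y_0=\Big(N_0^{-1/2}h,\ \sqrt{\delta^2-b^2\vartheta^2\langle f,N_0^{-1}f\rangle}\Big).$$
Using $\langle\bar x_J,f\rangle=0$ and $\langle\bar x_J,N_0\bar x_J\rangle=|\bar x_J|^2$, we obtain
$$A_0^*y_0=h,\qquad|A_0\bar x_J-y_0|=\delta,\qquad|y_0|^2=|\bar x_J|^2+\delta^2.\tag{4.5}$$

Let $U$ be an independent Haar-distributed orthogonal map of $X\oplus\mathbb R$, and set
$$Az=(z,\tfrac\eta2UA_0z),\qquad\tilde Az=(z,0),\qquad y=(\bar x_J,\tfrac\eta2Uy_0).$$
This problem is admissible. We have $T_J^*T_J=T_J^*N_0T_J=(1+a^2)I$ and $T_J^*(N_0\bar x_J-h)=ab\vartheta\,(1,0,\dots,0)$. Hence $x_\star=\varphi(u_J+v_\star)$ with
$$v_\star=-\frac{\eta^2ab\,\vartheta}{(4+\eta^2)(1+a^2)}\,(1,0,\dots,0),$$
which lies in the affine piece.

By (4.4), the first coordinates of $x_\star$ under the two hypotheses lie in fixed intervals. These are separated by at least
$$c\,ab\gamma\mu_1\asymp\Psi_n(L,\delta)\asymp\Psi_n(\delta).$$
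A method whose error is less than half this separation would identify $\mu$ with probability at least $0.88$ under each hypothesis. We show that this is impossible.

*Removing the rotation.* The images under $U$ of a sequence of adaptively chosen vectors can be generated from the inner products of those vectors alone. Indeed, the image of the component in the span of the earlier vectors is already determined. The image of the orthogonal component has known length and a uniform direction orthogonal to the earlier images.

We apply this to $A_0z_1,\dots,A_0z_n,y_0$, where $z_i=(u^i,p_i,q_i)$ are the queries. Let $\mathcal P$ and $\mathcal Q$ be the spans of the $p_i$ and $q_i$ chosen so far.

- During training, the inner products $\langle z_i,N_0z_k\rangle$ are determined by the numbers $\langle q,Wp\rangle$ with $p\in\mathcal P$ and $q\in\mathcal Q$.
- By (4.5), the data require in addition only $J$ and the vector $We_J-\vartheta f$.

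The method can thus be simulated by a procedure that observes inner products of $W$ with matrices in
$$\mathcal L=(\mathcal Q\otimes\mathcal P)+(f^\perp\otimes e_J).$$
We let this procedure halt if the inner products it obtains do not form a positive semidefinite matrix. It is then defined for every $W$, and it reproduces the law of the method's output whenever (4.4) holds.

*The hidden entry.* When $\mu=0$, the training stage does not depend on $J$. Also, $\sum_j|P_{\mathcal P}e_j|^2\le n$ and $\sum_j|P_{\mathcal Q}f_j|^2\le n$. By Markov's inequality and averaging, we can fix $J$ so that
$$\mathbb P_0\big(|P_{\mathcal P}e_J|^2\le\rho\ \text{ and }\ |P_{\mathcal Q}f|^2\le\rho\big)\ge0.98.$$

On this event, write $Z\in\mathcal L$ as $Z=Z_1+ge_J^*$, with $Z_1=P_{\mathcal Q}Z_1P_{\mathcal P}$ and $g\perp f$. Then
$$|\langle f,Ze_J\rangle|=|\langle f,Z_1e_J\rangle|\le\rho\|Z_1\|_{\rm F},$$
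$$\|Z\|_{\rm F}^2\ge\|Z_1(I-e_Je_J^*)\|_{\rm F}^2\ge(1-\rho)\|Z_1\|_{\rm F}^2.$$
Hence $\|P_{\mathcal L}(fe_J^*)\|_{\rm F}\le\rho/\sqrt{1-\rho}\le2\rho$.

Lemma 4.3 now bounds the total variation distance between the two hypotheses by $0.02+\mu_1\rho=0.12$. A test that succeeds with probability $0.88$ under both would require a distance of at least $0.76$. This contradiction proves the proposition and completes the proof of Theorem 2.2. ∎

## 5 Summary and Conclusions

We determined how accurately a learned linear model can reproduce the exact least squares minimiser on a known smooth manifold, under stable injectivity and small noise. The exact backprojection of [1] makes the error a product of two approximation errors, and for $d\ge2$ it is an optimal use of one additional evaluation. Within that design, and with training on the manifold, an affine correction already attains the best rate. Improving the rate requires probing the operator away from the manifold, even though the descent itself stays on it. At a fixed positive noise level and for $d>6s-2$, the full benefit of such probes requires the adjoint.

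These are worst-case results, and the hard examples have ambient dimension between order $n$ and order $n^2$. They do not cover non-differentiable image families such as sharp-edged discs. That case remains open, as does the value of two or more exact evaluations made after the data arrive.

## References

1. A. Hauptmann, Y. Korolev and M. Thorpe. Gradient descent on point clouds and applications in learned operator correction. arXiv:2608.06267, 2026.
2. S. Lunz, A. Hauptmann, T. Tarvainen, C.-B. Schönlieb and S. Arridge. On learned operator correction in inverse problems. *SIAM J. Imaging Sci.* 14, 2021.
3. A. Aspri, Y. Korolev and O. Scherzer. Data driven regularization by projection. *Inverse Problems* 36, 2020.
4. J. Chen and D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913, 2026.
5. N. Boullé, D. Halikias, S. E. Otto and A. Townsend. Operator learning without the adjoint. arXiv:2401.17739, 2024.
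6. D. Halikias, M. E. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
7. N. A. Pierce and M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review* 42, 2000.
8. R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
9. S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Springer, 2001.
10. D. Krieg, E. Novak and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055, 2021.
11. R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.* 9, 2009.
12. N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.
13. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
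14. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
15. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
16. D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, third edition. Springer, 1999.
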